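\documentclass[pre,aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A sharp lower bound on the spike synchrony generated by first-order inhibition in networks of quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Firing rate equations of Wilson-Cowan type neglect spike synchrony. Here we ask how far synchrony can be suppressed by slow synapses, by heterogeneity, or by a well chosen stimulus. We consider finite, noise-free, all-to-all networks of quadratic integrate-and-fire neurons with first-order inhibitory synapses of strength $J$ and decay time $\tau$. The neurons form classes of two or more, and each class receives its own bounded, prescribed, time-dependent input. We prove that, for almost every initial condition for which the total currents stay below $a^2$, the product of the phase spreads of the classes shrinks by at least the factor
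$1+2J\tau(1-e^{-\pi/(a\tau)})/(1+4a^2\tau^2)$
per spike per neuron, up to a power of time. The factor is independent of the network size and of the form of the inputs. For a single class we construct inputs showing that it cannot be improved, for any network size and any $J$, $\tau$ and $a$. As a consequence, identical neurons with a constant suprathreshold input synchronize completely from almost every initial condition. In the limit of slow synapses they do so on the time scale of the Wilson-Cowan dynamics itself.
\end{abstract}

\maketitle

\section{Introduction}

Firing rate models replace the spikes of a neuronal population by a smooth rate which is a function of the input \cite{WC72}. This is accurate only as long as the neurons do not fire together. In inhibitory networks they often do, because inhibition with a finite decay time tends to align their spikes \cite{VAE94,Erm96,WB96}. It is therefore of interest to know how much synchrony such a network must produce, and how much of it can be removed.

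Devalle, Roxin and Montbri\'o \cite{DRM17} examined this problem in networks of quadratic integrate-and-fire (QIF) neurons with first-order synapses. They used the exact equations which hold for infinitely many neurons with Lorentzian currents \cite{MPR15}. For identical neurons they found an oscillatory instability of the asynchronous state, and they noted the absence of cluster states. The instability disappears above a critical heterogeneity, and for slow synapses the equations reduce to a Wilson-Cowan equation. They also illustrated numerically that a fast input brings synchrony back, and argued that time-varying inputs will in general produce some of it.

The other results that we know for QIF networks do not quantify this last statement. Stability has been analyzed near particular states \cite{HM03}, and weakly coupled networks have been reduced to the Kuramoto model \cite{CPM22}. For identical neurons the dynamics is three-dimensional at any coupling \cite{WS94,MMS09,PCP23}, which restricts the possible attractors \cite{EM14} but does not decide between them. Global theorems in the tradition of Mirollo and Strogatz \cite{MS90,CT17,PRC14} treat identical oscillators with constant drive, coupled by brief pulses under conditions on the phase response curve.

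Here we prove a lower bound on the synchrony gained per spike in the spiking network of \cite{DRM17}. It holds for any finite size, any inhibitory coupling, any synaptic decay time and arbitrary bounded inputs, for almost every initial condition. When the neurons fall into several classes with different inputs, it bounds the sum of the synchronization rates of the classes. We then construct inputs which show that, for a single class and a given ceiling on the total current, the constant is optimal. Finally we apply the bound to constant inputs, and to the limit of slow synapses.

\section{Results}

We measure time in units of the membrane time constant, and consider the network
\begin{subequations}\label{net}
\begin{eqnarray}
\dot V_i&=&V_i^2+I_i,\qquad I_i=\eta_i(t)-JS,\qquad i=1,\dots,N,\\
\tau\dot S&=&-S+\frac1N\sum_k\delta(t-t_k).
\end{eqnarray}
\end{subequations}
A neuron fires when $V_i$ reaches $+\infty$, and is then reset to $-\infty$. The sum runs over the spikes of all neurons. Throughout, $J>0$, $\tau>0$, and the initial value $S(0)\geq0$ is fixed. The inputs $\eta_i(t)$ are prescribed measurable functions with $|\eta_i|\le H$.

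The neurons are divided into $M$ \emph{classes} of sizes $N_1,\dots,N_M$, and all neurons of class $m$ receive the same input $\eta_m(t)$. Writing $V_i=-\cot\theta_i$ defines a phase modulo $\pi$. We measure the lack of synchrony in class $m$ by its \emph{spread}
\begin{equation}
d_m(t)=\max_{i,j\ \text{in class}\ m}\,\bigl|\sin(\theta_i(t)-\theta_j(t))\bigr|.
\end{equation}
We denote by $n(t)$ the number of spikes in $(0,t]$ divided by $N$. The probability $\Prob$, and the words ``almost every'', refer to independent, uniformly distributed initial phases.

\subsection{A lower bound on the synchrony gained per spike}

Fix $a>0$, and let $\mathcal A_t$ be the set of initial phases for which all total currents satisfy $I_i\le a^2$ during $[0,t]$. We allow $t=\infty$. If $\eta_i\le a^2$ for all $i$, then $\mathcal A_t$ contains every initial condition. Define
\begin{equation}\label{beta}
\beta=\ln\left[1+\frac{2J\tau\,\bigl(1-e^{-\pi/(a\tau)}\bigr)}{1+4a^2\tau^2}\right].
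\end{equation}

\begin{theorem}\label{main}
Suppose that $N_m\ge2$ for all $m$. There is a constant $C$, depending only on $a,H,J,\tau$ and $S(0)$, such that for all $t>0$, $n_0\ge0$ and $\varepsilon_1,\dots,\varepsilon_M\in(0,1]$,
\begin{equation}\label{prob}
\Prob\Bigl(\mathcal A_t,\ n(t)\ge n_0,\ d_m(t)\ge\varepsilon_m\ \text{for all }m\Bigr)
\le e^{-\beta n_0}\prod_{m=1}^M\frac{CN_m^2(1+t)}{\varepsilon_m}.
\end{equation}
Moreover, for almost every initial condition in $\mathcal A_\infty$,
\begin{equation}\label{as}
\sum_{m=1}^M\ln\frac1{d_m(t)}\ \ge\ \beta\,n(t)-O(\ln t)\qquad(t\to\infty).
\end{equation}
\end{theorem}

Thus no prescribed bounded stimulus can keep a single class both desynchronized and firing at a positive rate, except from a null set of initial conditions. If the rate is bounded below, Eq.~\eqref{prob} shows that a number of spikes per neuron of order $\ln N$ suffices to synchronize the class with high probability.

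For identical neurons with the parameters of Fig.~3 of \cite{DRM17}, namely $J=21$ and $a^2=4$, Eq.~\eqref{beta} gives $e^\beta\approx5.0$ for the fast synapse ($\tau=0.5$). It gives $e^\beta\approx1.14$ for the slow one ($\tau=5$). Equation~\eqref{beta} can also be compared with the small linear growth rate in Eq.~(7) of \cite{DRM17}. At firing rate $a/\pi$, that rate amounts to $J\tau/(1+4a^2\tau^2)$ per spike. The quantity $e^\beta-1$ is twice this value, multiplied by the fraction of a synaptic current which is delivered within the shortest possible interspike interval $\pi/a$.

There is also a version of the bound for networks in which all inputs differ. Let $r_i(t)^{-2}$ be the derivative of $\theta_i(t)$ with respect to $\theta_i(0)$ when the recorded current $I_i(t)$ is held fixed. It measures how fast a copy of neuron $i$ would lock to the original. We will show that, for any class sizes and almost every initial condition in $\mathcal A_\infty$,
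\begin{equation}\label{copies}
\sum_{i=1}^N\ln r_i(t)^2\ \ge\ \beta\,n(t)-O(\ln t).
\end{equation}

\subsection{Inputs which approach the bound}

The next result shows how slowly a suitable stimulus can make the network synchronize.

\begin{theorem}\label{sharp}
Let $J,\tau,a,\epsilon>0$ and $N_1,\dots,N_M\ge2$ be given. There are bounded periodic inputs $\eta_m(t)$, a value $S(0)$, and a nonempty open set of initial phases contained in $\mathcal A_\infty$, on which $n(t)/t$ has a positive limit and
\begin{equation}
\lim_{t\to\infty}\frac{1}{n(t)}\ln\frac1{d_m(t)}\ \le\ \ln\left[1+\frac{N_m}{N}\bigl(e^\beta-1\bigr)\right]+\epsilon
\qquad\text{for every }m.
\end{equation}
\end{theorem}

For $M=1$ the right hand side is $\beta+\epsilon$. Hence $\beta$ is the optimal constant in Theorem~\ref{main} for a single class, for every $N\ge2$ and all $J$, $\tau$, $a$. For $M$ classes of equal size, Eq.~\eqref{as} guarantees a rate $\beta/M$ for the most synchronous class. Theorem~\ref{sharp} shows that all rates can be kept below $(e^\beta-1)/M+\epsilon$, so the dependence on $M$ is of the right order.

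The inputs in Theorem~\ref{sharp} let a class run at almost the largest allowed current for one cycle after it fires. They then hold it near an unstable voltage until the synaptic trace of the volley has decayed. The ceiling $a^2$ refers here to the total current. If it is imposed on the external inputs instead, Theorem~\ref{main} still applies, but we do not claim that $\beta$ is then optimal.

\subsection{Constant inputs and the limit of slow synapses}

With constant inputs, one suprathreshold class is enough to keep the network firing, and Theorem~\ref{main} gives a rate per unit time. Let $\Phi(I)=\sqrt{\max(I,0)}/\pi$ be the f-I curve of a QIF neuron.

\begin{theorem}\label{const}
Let the inputs be constant, with $a^2=\max_m\eta_m>0$, and let all $N_m\ge2$.

(i) For almost every initial condition,
\begin{equation}\label{rate}
\liminf_{t\to\infty}\frac1t\sum_{m=1}^M\ln\frac1{d_m(t)}\ \ge\ \frac{\beta}{\pi a+J}\sum_{m=1}^M\frac{N_m}{N}\max(\eta_m,0).
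\end{equation}

(ii) Let $M=1$ and $\eta_1=\Theta>0$. There is a unique fully synchronous periodic orbit, and almost every trajectory approaches it, with $d_1(t)=e^{-\sigma t+o(t)}$. The rate $\sigma>0$ does not depend on $N$, and for fixed $J$ and $\Theta$,
\begin{equation}\label{slow}
\lim_{\tau\to\infty}\tau\sigma=J\,\Phi'(\Theta-JR_*),\qquad\text{where}\quad R_*=\Phi(\Theta-JR_*).
\end{equation}
\end{theorem}

\subsubsection{Heterogeneous neurons}

Part (i) places no restriction on the differences between the currents. If these take finitely many values, each shared by at least two neurons, then at every late time some class is synchronized to exponential precision. In this sense no amount of heterogeneity removes spike synchrony from such a network. This is compatible with the critical heterogeneity of \cite{DRM17}, because a continuous distribution of currents corresponds to $M\to\infty$, where the guaranteed rate per class vanishes.

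\subsubsection{Identical neurons}

Part (ii) turns the local instability of \cite{DRM17} into a global statement about the finite network. Cluster states, splay states and chaotic states attract at most a null set of initial conditions, whatever the coupling and the synaptic decay time. Exceptional states do exist, since there is always a splay state (see Materials and Methods).

Equation~\eqref{slow} concerns the slow-synapse reduction $\tau\dot S=-S+\Phi(\Theta-JS)$ \cite{Erm94,DRM17}. This equation relaxes to its fixed point at the rate $(1+J\Phi')/\tau$. The part of this rate which is due to the feedback, $J\Phi'/\tau$, is asymptotically the rate at which the neurons synchronize. For identical neurons, slow synapses therefore do not separate the time scale of synchronization from that of the rate dynamics. A tailored input can slow synchronization by one more power of $\tau$, since $\beta\sim\pi J/(2a^3\tau^2)$, and by Theorem~\ref{main} it can do no better.

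\section{Discussion}

We have determined the least synchrony per spike that first-order inhibition generates in a QIF population with a common input and a given ceiling on the total current. The explanation is geometric. Each spike expands volume in the space of phases by a definite factor, beyond the effect of the input itself. Two trajectories with the same $S(0)$ never reach the same phases at the same time, so the expanded volume has to go somewhere. The QIF dynamics moves each class by a M\"obius transformation, and in the M\"obius group there is little room outside the synchronous configurations.

Several ingredients have earlier sources. Volume expansion was used to exclude asynchronous initial conditions by Mirollo and Strogatz \cite{MS90}. The M\"obius structure is that of \cite{WS94,MMS09}. The comparison argument in reversed time is in the spirit of Hirsch's theory of competitive systems \cite{Hir88}. The optimal constant comes from an inequality for independent sets in graphs \cite{CR14,DJPR18}, whose extremal case, a union of cliques, corresponds here to a sequence of synchronous volleys.

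The results rest on assumptions which should be kept in mind. (\textit{i}) The synapses are current-based, all-to-all and of first order, and there is no noise. We do not treat rise times or delays, and with delays identical QIF neurons can display partial synchrony and collective chaos \cite{PM16}. (\textit{ii}) The inputs are prescribed in advance, so closed-loop stimulation is not covered. (\textit{iii}) With several classes we bound only the sum of the rates. We do not show that every class synchronizes, nor that different classes lock to one another.

\section{Materials and Methods}

\subsection{Populations of inhibitory QIF neurons}

We put
\[
s=JS,\qquad \gamma=1/\tau,\qquad \kappa=J/\tau,\qquad \lambda=\kappa/N,\qquad L=\pi/a .
\]
Between spikes $\dot s=-\gamma s$, and each spike adds $\lambda$ to $s$, which we take to be right-continuous. We also define
\begin{equation}\label{q}
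q(a)=\int_0^L\frac{\sin2ax}{a}\,e^{-\gamma x}dx=\gamma\int_0^L\frac{\sin^2ax}{a^2}\,e^{-\gamma x}dx=\frac{2(1-e^{-\gamma L})}{\gamma^2+4a^2},
\end{equation}
so that $e^\beta=1+\kappa q$ with $q=q(a)$. The letter $C$ denotes constants which depend only on $a,H,J,\tau,S(0)$.

The substitution $V_i=-\dot u_i/u_i$ gives $\ddot u_i+I_iu_i=0$, and the spikes are the zeros of $u_i$. Write $(u_i,\dot u_i)=r_i\,v(\theta_i)$, where $v(\theta)=(\sin\theta,\cos\theta)$ and $r_i(0)=1$. Then
\begin{equation}\label{prufer}
\dot\theta_i=\cos^2\theta_i+I_i\sin^2\theta_i,\qquad \frac{d}{dt}\ln r_i=(1-I_i)\sin\theta_i\cos\theta_i .
\end{equation}
A phase crosses multiples of $\pi$ only upwards, with unit speed. Linearizing the first equation shows that $r_i$ is the quantity in Eq.~\eqref{copies}. For two neurons of the same class the Wronskian is conserved, that is,
\begin{equation}\label{wron}
r_ir_j\sin(\theta_i-\theta_j)=\text{const}.
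\end{equation}

We will use Sturm's comparison in the following form. If $w''+Iw=0$, $w(0)=0$, $w'(0)=1$ and $I\le a^2$, then
\begin{equation}\label{sturm}
w(x)\ge a^{-1}\sin ax\qquad(0\le x\le L).
\end{equation}
Indeed, the difference of the two sides is $a^{-1}\int_0^x\sin a(x-y)\,(a^2-I)w\,dy$, which is nonnegative up to the first zero of $w$ or up to $L$, whichever comes first. In particular, spikes of one neuron are at least $L$ apart while $I_i\le a^2$.

Since $s\ge0$, we always have $I_i\le H$, and interspike intervals are at least $\pi/\sqrt H$. Solutions therefore exist for all times, and
\begin{equation}\label{apriori}
n(t')-n(t)\le C(1+t'-t)\quad(t'\ge t),\qquad |I_i|\le C,\qquad \Bigl|\frac{d}{dt}\ln r_i\Bigr|\le C .
\end{equation}

\subsection{Linearized equations}

Fix $t>0$, and consider initial data for which no neuron fires at time $0$ or at time $t$. Let the spikes in $(0,t)$ be fired by neurons $i_k$ at times $t_k$, where simultaneous spikes are allowed.

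\begin{lemma}\label{lin}
Such initial data form an open set, on which the spike times and the state at time $t$ are $C^1$ functions of $(\theta(0),s(0))$. The variations $X_i=r_i^2\,\delta\theta_i$ and $D=\delta s$ satisfy
\begin{equation}\label{var}
dD=-\gamma D\,dy+\lambda\gamma\sum_k\delta t_k\,\delta(y-t_k)\,dy,\qquad
dX_i=\tau u_i^2\,dD,\qquad
\delta t_k=-\frac{X_{i_k}(t_k)}{r_{i_k}(t_k)^2},
\end{equation}
for times $y\in[0,t]$. The linear map $(X,D)(0)\mapsto(X,D)(t)$ has determinant $e^{-\gamma t}$.
\end{lemma}

\noindent\textit{Proof.} Treat the $t_k$ as unknowns, and drive the phases by
\[
s(y)=s(0)e^{-\gamma y}+\lambda\sum_{t_k\le y}e^{-\gamma(y-t_k)} .
\]
The spike times solve the equations $\theta_{i_k}(t_k)\in\pi\mathbb Z$, whose left hand sides are Lipschitz in the initial data and in the unknowns. The only discontinuous terms in the partial derivatives of the $k$th equation carry the factor $\sin^2\theta_{i_k}(t_k)$, which vanishes at a solution. The equations are therefore strictly differentiable at every solution, and their Jacobian with respect to the spike times is triangular with unit diagonal. The implicit function theorem for strictly differentiable maps \cite{DR09} gives spike times which are strictly differentiable at every point, and hence $C^1$. No other spikes appear, because the phases cross $\pi\mathbb Z$ only upwards and avoid it at times $0$ and $t$.

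Differentiating $s(y)$ gives the first equation in \eqref{var}. The variation of the measure $s\,dy$ is
\begin{equation}\label{ds}
\delta(s\,dy)=D\,dy-\lambda\sum_k\delta t_k\,\delta(y-t_k)\,dy=-\tau\,dD .
\end{equation}
By Eq.~\eqref{prufer}, $dX_i=-u_i^2\,\delta(s\,dy)$, which is the second equation. The third one expresses the unit speed at a spike.

Between spikes the system \eqref{var} is triangular, with trace $-\gamma$. A spike adds multiples of $X_{i_k}$ to the other variables. It leaves unchanged the $X_i$ of all neurons firing at that time, since their $u_i$ vanish. It is thus a shear, with determinant one. \hfill$\square$

From now on $s(0)$ is fixed. Let $\Omega_t$ be the open set of initial phases with no spike at times $0$ and $t$, and let $P_t:\theta(0)\mapsto\theta(t)$ be the \emph{phase map} into the torus $(\mathbb R/\pi\mathbb Z)^N$.

\subsection{The phase map is one-to-one}

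\begin{lemma}\label{inj}
$P_t$ is injective on $\Omega_t$.
\end{lemma}

\noindent\textit{Proof.} Take two solutions, one marked by tildes, with the same phases at time $t$. Choose real lifts of the phases which agree at that time. If $\tilde s(t)=s(t)$, the solutions coincide at all earlier times, because the phases determine which jumps of $s$ have to be undone. So suppose that $\tilde s(t)>s(t)$, and let $y_0<t$ be the infimum of the $y\ge0$ such that $\tilde s>s$ on $[y,t]$.

On $(y_0,t]$ we have $\tilde I_i<I_i$. Comparison in Eq.~\eqref{prufer}, backwards from time $t$, gives $\tilde\theta_i(y_0)\ge\theta_i(y_0)$ for all $i$. Hence the marked solution has no more spikes than the other, both in $(y_0,t]$ and in $[y_0,t]$. Now
\[
s(y_0)=s(t)+\gamma\int_{y_0}^ts\,dy-\lambda\,\#\{\text{spikes in }(y_0,t]\},
\]
and the left limit $s(y_0-)$ obeys the same formula with $[y_0,t]$. It follows that $\tilde s-s\ge\tilde s(t)-s(t)>0$ at $y_0$, and also in the left limit if $y_0>0$. For $y_0>0$ this contradicts the definition of $y_0$. For $y_0=0$ it contradicts $\tilde s(0)=s(0)$. \hfill$\square$

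\subsection{Expansion of volume}

\begin{lemma}\label{jac}
On $\Omega_t$ the Jacobian determinant of $P_t$ is $B\prod_ir_i(t)^{-2}$, where $B\ge1$. On $\Omega_t\cap\mathcal A_t$,
\begin{equation}\label{B}
B\ge e^{\beta(n(t)-1)} .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Here $B$ is the minor $\det\partial X(t)/\partial X(0)$ of the map in Lemma~\ref{lin}. By Cramer's rule $B=D(0)$, where $(X,D)$ is the solution of Eqs.~\eqref{var} with $X(t)=0$ and $D(t)=e^{-\gamma t}$.

Let $w_k(x)=u_{i_k}(t_k+x)/\dot u_{i_k}(t_k)$. Integrating the equation for $X_{i_k}$ from $t_k$ to $t$ shows that spike $k$ contributes to the drop $D(t_k-)-D(t_k)$ the amount
\begin{equation}\label{volterra}
-\lambda\gamma\,\delta t_k=\lambda\int_{(t_k,t]}w_k(y-t_k)^2\,\bigl(-dD(y)\bigr).
\end{equation}
By backward induction over the spike times, $D$ is positive and nonincreasing. The function $b(y)=e^{\gamma y}D(y)$ is constant between spikes and nonincreasing, with $b(t)=1$ and $b(0)=B$. In particular $B\ge1$.

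Now suppose that the initial condition lies in $\mathcal A_t$, and that $t_k\le t-L$. Using Eq.~\eqref{sturm} and integrating by parts, the right hand side of Eq.~\eqref{volterra} is at least
\[
\lambda\int_{(0,L)}\frac{\sin^2ax}{a^2}\bigl(-dD(t_k+x)\bigr)
=\lambda e^{-\gamma t_k}\int_0^L\frac{\sin2ax}{a}\,e^{-\gamma x}\,b(t_k+x)\,dx .
\]
The sine is positive for $x<L/2$ and negative for $x>L/2$, while $b$ is nonincreasing. Hence the last integral is at least $q\,b\bigl((t_k+L/2)-\bigr)$. Summing the drops of $b$, and setting $b(0-)=B$, we obtain
\begin{equation}\label{rec}
b(y-)\ \ge\ 1+\lambda q\sum_{y\le t_k\le t-L}b\bigl((t_k+L/2)-\bigr),\qquad 0\le y\le t .
\end{equation}

Call a set of spikes \emph{independent} if any two of them are at least $L/2$ apart. Let $Z_y(z)=\sum_Az^{|A|}$, where $A$ runs over the independent sets of spikes in $[y,t-L]$, including the empty set. Sorting the sets by their earliest spike shows that $Z_y(\lambda q)$ satisfies the recursion \eqref{rec} with equality. By backward induction, $B\ge Z_0(\lambda q)$.

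It remains to bound $Z_0$. We use the inequality of \cite{CR14}, with the short occupancy proof of \cite{DJPR18}. Let $K$ be the number of spikes in $(0,t-L]$. For one of these spikes $k$, let $\mathcal N_k$ be the set of those at distance less than $L/2$ from it, including $k$. Each neuron fires at most once in an open or half-open interval of length $L$. Therefore $|\mathcal N_k|\le N$ and $K\ge N(n(t)-1)$.

Draw an independent set $A$ with probability $z^{|A|}/Z_0(z)$, and let $\pi_k$ be the probability that $k\in A$. Removing $k$ from $A$ shows that $\pi_k$ is $z$ times the probability that $A$ misses $\mathcal N_k$. Hence
\[
\pi_k\ge z\Bigl(1-\sum_{l\in\mathcal N_k}\pi_l\Bigr).
\]
Summing over $k$ gives $zZ_0'/Z_0=\sum_k\pi_k\ge zK/(1+Nz)$, and integration gives $Z_0(z)\ge(1+Nz)^{K/N}$. Since $1+N\lambda q=e^\beta$, this proves Eq.~\eqref{B}. \hfill$\square$

Every trajectory has countably many spike times. By Fubini's theorem, $\Prob(\Omega_t)=1$ for almost every $t$, and we call such times \emph{regular}. At a regular time, Lemmas~\ref{inj} and \ref{jac} give
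\[
\int_{\mathcal A_t}e^{\beta(n(t)-1)}\prod_ir_i(t)^{-2}\,d\Prob\le1 .
\]
Choose a regular time in each interval $[j,j+1]$. By Markov's inequality and the Borel-Cantelli lemma, almost everywhere on $\mathcal A_\infty$ the integrand is at most $j^2$ at these times, for large $j$. Together with Eq.~\eqref{apriori}, this proves Eq.~\eqref{copies}.

\subsection{From volume to synchrony: proof of Theorem~\ref{main}}

The group $\mathbb G=SL(2,\mathbb R)^M$ acts on the torus: its $m$th factor acts on the lines spanned by the vectors $v(\theta_i)$ of class $m$. A matrix $g$ moves a phase $\theta$ with derivative $|gv(\theta)|^{-2}$. We denote by $\mathrm{vol}$ the Haar measure, which is invariant under left and right translations and under inversion.

Let $t$ be regular, and let $E$ be the intersection of $\Omega_t$ with the event in Eq.~\eqref{prob}. We estimate $\Prob(E)$ in three steps.

\subsubsection{Expansion in the group}

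For $\theta\in\Omega_t$, let $\Psi(\theta)\in\mathbb G$ consist of the fundamental matrices on $[0,t]$ of the $M$ equations $\ddot u+I_mu=0$, along the trajectory which starts at $\theta$. Then $\Psi$ is $C^1$, and $P_t(\theta)=\Psi(\theta)\cdot\theta$. Fix any configuration $\theta^\circ$, and define
\[
F(g)=\Psi(g\cdot\theta^\circ)\,g\qquad\text{for }g\in\mathbb G\text{ with }g\cdot\theta^\circ\in\Omega_t .
\]
The map $F$ is injective. Indeed, $F(g)$ determines $F(g)\cdot\theta^\circ=P_t(g\cdot\theta^\circ)$. By Lemma~\ref{inj} this determines $g\cdot\theta^\circ$, hence $\Psi(g\cdot\theta^\circ)$, and hence $g$.

Its Jacobian with respect to Haar measure is $B$. To see this, let $\mathsf X$ be the infinitesimal action at $\theta=g\cdot\theta^\circ$, a linear map from the Lie algebra to $\mathbb R^N$. Let $\mathsf Y=\Psi^{-1}d\Psi$, a linear map in the opposite direction. The chain rule gives
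\[
dP_t=\mathrm{diag}(r_i^{-2})\,(\mathrm{Id}+\mathsf X\mathsf Y),\qquad
F(e^{h\xi}g)=\Psi(\theta)\bigl[1+h(\mathrm{Id}+\mathsf Y\mathsf X)\xi+o(h)\bigr]g .
\]
The first identity says that $B=\det(\mathrm{Id}+\mathsf X\mathsf Y)$. The second says that the Jacobian of $F$ is $\det(\mathrm{Id}+\mathsf Y\mathsf X)$, and these two determinants are equal.

\subsubsection{The volume of the unsynchronized configurations}

Write a matrix in $SL(2,\mathbb R)$ as $O\,\mathrm{diag}(e^{\rho/2},e^{-\rho/2})\,O'$, with rotations $O,O'$ and $\rho\ge0$. Haar measure is proportional to $\sinh\rho\,d\rho\,dO\,dO'$. Let $U_m$ be the set $\rho\le N_m^{-1/2}$, so that $\mathrm{vol}(U_m)\ge1/(CN_m)$, and let $U=\prod_mU_m$.

Suppose that $g\in U$ and $g\cdot\theta^\circ\in E$, and let $G$ be the $m$th component of $F(g)$. Let $v_1,\dots,v_{N_m}$ be the vectors $v(\theta_i^\circ)$ of class $m$. By Eq.~\eqref{apriori}, and by the triangle inequality for the distance $|\sin(\theta-\theta')|$, there is an index $j$ such that
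\begin{equation}\label{target}
\bigl|\ln|Gv_1|\bigr|\le C(1+t),\qquad |\sin\angle(Gv_1,Gv_j)|\ge\varepsilon_m/2 .
\end{equation}
In particular $v_1$ and $v_j$ are independent. Multiplying $G$ on the right by the matrix with columns $v_1$ and $v_j/\det(v_1,v_j)$, we may assume that $Gv_1$ and $Gv_j$ are the columns $c_1,c_2$ of $G$.

Write $c_2=xc_1+c_1^\perp/|c_1|^2$. Haar measure is proportional to $d^2c_1\,dx$, and $\cot\angle(c_1,c_2)=x|c_1|^2$. It is therefore proportional to
\[
d(\arg c_1)\;d(\ln|c_1|)\;d\bigl(\cot\angle(c_1,c_2)\bigr).
\]
Hence the set \eqref{target} has volume at most $C(1+t)/\varepsilon_m$. There are fewer than $N_m$ choices of $j$. Since $F$ is injective with Jacobian $B$, Eq.~\eqref{B} yields, for every $\theta^\circ$,
\begin{equation}\label{orbit}
\mathrm{vol}\{g\in U:\ g\cdot\theta^\circ\in E\}\le e^{-\beta(n_0-1)}\prod_m\frac{CN_m(1+t)}{\varepsilon_m}.
\end{equation}

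\subsubsection{Averaging over the initial phases}

For a unit vector $v$, the average of $\ln|gv|^2$ over the rotation $O'$ is $2\ln\cosh(\rho/2)\le\rho^2/4$. On $U_m$ this is at most $1/(4N_m)$. Let $m(i)$ be the class of neuron $i$. Using $U=U^{-1}$ and Jensen's inequality, we find
\[
\int_U\Prob(g\cdot\theta^\circ\in E)\,dg=\int_E\int_U\prod_i|g_{m(i)}v(\theta_i)|^{-2}\,dg\,d\Prob(\theta)
\ \ge\ \Prob(E)\prod_me^{-1/4}\,\mathrm{vol}(U_m).
\]
The left hand side is the average of the left hand side of Eq.~\eqref{orbit} over $\theta^\circ$. This proves Eq.~\eqref{prob} at regular times. For any other $t$, let regular times increase to $t$. The event at time $t$ eventually implies the events at these times with $n_0-1$ and $\varepsilon_m/2$, so Fatou's lemma gives Eq.~\eqref{prob} with a larger $C$.

To prove Eq.~\eqref{as}, let $t$ be a positive integer, and consider the part of $\mathcal A_t$ on which
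\[
\prod_md_m(t)\ge t^{2M+3}e^{-\beta n(t)} .
\]
There $n(t)$ and all $\ln(1/d_m(t))$ lie between $0$ and $Ct$. Fixing their integer parts splits the event into $O(t^{M+1})$ pieces, each of probability $O(t^{-M-3})$ by Eq.~\eqref{prob}. The total is $O(t^{-2})$, and the Borel-Cantelli lemma gives Eq.~\eqref{as} at integer times. Between integer times, $n$ and $\ln d_m$ change by bounded amounts, by Eqs.~\eqref{wron} and \eqref{apriori}. \hfill$\square$

\subsection{Construction of the inputs: proof of Theorem~\ref{sharp}}

Let $p_m=N_m/N$. Choose $a'<a$ close to $a$, and numbers $\mu_m$ such that
\begin{equation}\label{mu}
1+\kappa p_mq(a')<\mu_m<e^{\epsilon}\bigl(1+\kappa p_mq(a)\bigr).
\end{equation}

\subsubsection{The periodic orbit}

Let $T$ be large and $\zeta>0$ small, and define $w_m$ on $[0,T]$ in three pieces. It equals $\sin(a'x)/a'$ from $x=0$ until this function has come back down to $\zeta$. It then stays equal to $\zeta$. Finally it follows the last positive arch of $\sqrt{\mu_m}\,\sin(a'(T-x))/a'$, from height $\zeta$ on its rising side until $x=T$. We round off the two corners by short convex arcs. Then $-w_m''/w_m$ is bounded and at most $a'^2$, and
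\[
w_m(0)=w_m(T)=0,\qquad w_m>0\text{ on }(0,T),\qquad w_m'(0)=1,\qquad w_m'(T)^2=\mu_m .
\]
Let $I_m^0$ be the $T$-periodic current which equals $-w_m''/w_m$ at time $(m-\frac12)T/M+x$. Under this current, class $m$ can fire in synchronous volleys at the times $(m-\frac12)T/M+T\mathbb Z$. Let $s^0$ be the periodic synaptic response to the volleys of all classes. With the inputs $\eta_m=I_m^0+s^0$, this is a periodic orbit of Eqs.~\eqref{net}.

\subsubsection{Stability}

Consider two consecutive spikes of a neuron of class $m$, at times $y$ and $y+T$, with variations $\delta t^-$ and $\delta t^+$. Integrating Eqs.~\eqref{var} and \eqref{ds} between them gives
\begin{equation}\label{map}
\mu_m\,\delta t^+=\delta t^-+\sum_{t_l<y+T}c_l\,\delta t_l+O\bigl(e^{-\gamma y}|\delta s(0)|\bigr),
\end{equation}
where
\[
c_l=\lambda\gamma\int_{\max(0,t_l-y)}^{T}w_m(x)^2e^{-\gamma(y+x-t_l)}dx-\lambda\,w_m(t_l-y)^2\,\mathbf 1_{t_l>y}.
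\]
The $N_m$ spikes at time $y$ contribute $\kappa p_m\gamma\int_0^Tw_m^2e^{-\gamma x}dx$ to $\sum_l|c_l|$. By Eq.~\eqref{q}, this tends to $\kappa p_mq(a')$ as $T\to\infty$ and $\zeta\to0$. All other spikes in the sum are at distance at least $T/M$ from both $y$ and $y+T$, and together they contribute $O(\zeta^2+e^{-\gamma T/M})$. By Eq.~\eqref{mu}, we can thus fix $T$ and $\zeta$ so that
\begin{equation}\label{contr}
1+\sum_l|c_l|<\mu_m\qquad\text{for every }m .
\end{equation}
The coefficients $c_l$ decay exponentially with the age of the spike. Hence Eq.~\eqref{contr} remains true if each term on the left is multiplied by $e^{h\cdot\text{age}}$, for some small $h\in(0,\gamma)$. Induction in Eq.~\eqref{map} then gives $\delta t_l=O(e^{-ht_l})$, and the variations of $s$ and of the phases decay exponentially as well. The period map is $C^1$ by Lemma~\ref{lin}, and its linearization has spectral radius less than one. The orbit is therefore asymptotically stable.

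\subsubsection{The ceiling on the current}

On a nearby trajectory a late spike makes $s$ briefly smaller than $s^0$. To leave room for this, we modify the construction. We lower each $I_m^0$ to at most $-\kappa$ on short windows around the volleys of all classes. We then add to it the constant which restores $w_m(T)=0$ with $w_m>0$ on $(0,T)$.

The lowest Dirichlet eigenvalue on $[0,T]$, and its eigenfunction in $C^1$, depend continuously on the potential in $L^1$. For short enough windows the added constants are thus smaller than $a^2-a'^2$, and the strict inequalities \eqref{mu} and \eqref{contr} persist, with $\mu_m=w_m'(T)^2$. We define $\eta_m$ from the modified currents, and set $JS(0)=s^0(0)$.

By stability, a trajectory which starts close to the orbit fires only inside the windows. It satisfies $s\ge s^0-o(1)$ outside them and $s\ge s^0-\kappa-o(1)$ inside, where $o(1)$ tends to zero with the initial distance. Hence it lies in $\mathcal A_\infty$.

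Along such a trajectory $n(t)=t/T+O(1)$. By Eq.~\eqref{prufer}, the increase of $\ln r_i^2$ per period tends to $\ln\mu_m$ for each neuron of class $m$. If the initial phases are distinct, Eq.~\eqref{wron} gives $\ln(1/d_m(t))/n(t)\to\ln\mu_m$. The theorem now follows from Eq.~\eqref{mu}, since $\kappa q(a)=e^\beta-1$. \hfill$\square$

\subsection{Constant inputs: proof of Theorem~\ref{const}}

\subsubsection{A lower bound on the firing rate}

For a neuron with $\eta_i=\omega^2>0$, define an angle by $\tan\varphi=\omega u_i/\dot u_i$. It crosses $\pi\mathbb Z$ at the spikes, and
\begin{equation}\label{phi}
\dot\varphi=\omega-(s/\omega)\sin^2\varphi\ge\omega-s/\omega .
\end{equation}
Integrating the equation for $s$ gives $\int_0^ts\le\tau s(0)+Jn(t)$. Hence the number $n_i(t)$ of spikes of any neuron satisfies
\[
\pi a\,(n_i(t)+1)+\tau s(0)+Jn(t)\ge t\max(\eta_i,0).
\]
Averaging over $i$ and inserting the result in Eq.~\eqref{as} proves part (i).

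\subsubsection{The synchronous orbit}

Let $M=1$, and suppose that all neurons fire together, leaving $s$ at the value $z\ge0$. Let $w$ solve
\[
w''+(\Theta-ze^{-\gamma x})w=0,\qquad w(0)=0,\quad w'(0)=1 .
\]
The next volley occurs at its first positive zero $T(z)\ge\pi/\sqrt\Theta$, and leaves $s$ at the value $f(z)=\kappa+ze^{-\gamma T(z)}$. Differentiating $w'^2+(\Theta-ze^{-\gamma x})w^2$, and using the variational equation for the zero, we obtain
\begin{equation}\label{muz}
\mu(z):=w'(T)^2=1+\gamma z\int_0^Tw^2e^{-\gamma x}dx,\qquad T'(z)=\frac1{\mu(z)}\int_0^Tw^2e^{-\gamma x}dx .
\end{equation}
Therefore $f'=e^{-\gamma T}(1-\gamma zT')=e^{-\gamma T}/\mu$, which lies in $(0,e^{-\gamma\pi/\sqrt\Theta}]$. So $f$ is a contraction of $[0,\infty)$. Its unique fixed point $z_*\ge\kappa$ gives the synchronous periodic orbit.

By part (i), $d_1(t)\to0$ for almost every initial condition. The spikes then group into volleys whose duration tends to zero. By continuous dependence, the values $z_j$ of $s$ after successive volleys satisfy $z_{j+1}=f(z_j)+o(1)$, and hence $z_j\to z_*$. The increase of $\ln r_i^2$ per cycle tends to $\ln\mu(z_*)$, and Eq.~\eqref{wron} gives $d_1(t)=e^{-\sigma t+o(t)}$ with
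\[
\sigma=\frac{\ln\mu(z_*)}{T(z_*)}>0 .
\]

\subsubsection{Slow synapses}

On the synchronous orbit $s$ stays in $[z_*-\kappa,z_*]$, and its time average is $J/T(z_*)\le J\sqrt\Theta/\pi$. As $\tau\to\infty$ we have $\kappa\to0$, so $z_*$ stays bounded. Let $z_\infty$ be a limit point. If $z_\infty\ge\Theta$, then $T(z_*)\to\infty$ by Eq.~\eqref{sturm}, which forces $z_\infty=0$, a contradiction.

Hence $\omega=\sqrt{\Theta-z_\infty}$ is positive, $w\to\sin(\omega x)/\omega$, and $T(z_*)\to\pi/\omega$. It follows that $z_\infty=J\omega/\pi$, so that $z_\infty=JR_*$ is unique. Finally, Eq.~\eqref{muz} gives
\[
\tau\sigma\to\frac{z_\infty}{2\omega^2}=\frac{J}{2\pi\omega}=J\Phi'(\Theta-JR_*),
\]
which is Eq.~\eqref{slow}. \hfill$\square$

\subsubsection{Splay states}

For identical neurons and any $T>0$, let $s$ be the periodic response to single spikes at the times $(T/N)\mathbb Z$. Its integral over $[0,T]$ is $J$. Drive the angle in Eq.~\eqref{phi} by this $s$, starting from $\varphi(0)=0$. Then $\varphi(T)$ is continuous in $T$, less than $\pi$ for small $T$, and greater than $\pi$ for large $T$. A value of $T$ with $\varphi(T)=\pi$ gives a periodic solution in which the $N$ neurons fire in turn. Thus ``almost every'' cannot be replaced by ``every'' in Theorems~\ref{main} and \ref{const}.

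\begin{thebibliography}{99}

\bibitem{WC72}
Wilson HR, Cowan JD.
Excitatory and inhibitory interactions in localized populations of model neurons.
Biophys J. 1972;12:1--24.

\bibitem{VAE94}
van Vreeswijk C, Abbott LF, Ermentrout GB.
When inhibition not excitation synchronizes neural firing.
J Comput Neurosci. 1994;1:313--321.

\bibitem{Erm96}
Ermentrout B.
Type I membranes, phase resetting curves, and synchrony.
Neural Comput. 1996;8:979--1001.

\bibitem{WB96}
Wang XJ, Buzs\'aki G.
Gamma oscillation by synaptic inhibition in a hippocampal interneuronal network model.
J Neurosci. 1996;16:6402--6413.

\bibitem{DRM17}
Devalle F, Roxin A, Montbri\'o E.
Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks.
PLoS Comput Biol. 2017;13:e1005881. Equation and figure numbers refer to arXiv:1705.09205.

\bibitem{MPR15}
Montbri\'o E, Paz\'o D, Roxin A.
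Macroscopic description for networks of spiking neurons.
Phys Rev X. 2015;5:021028.

\bibitem{HM03}
Hansel D, Mato G.
Asynchronous states and the emergence of synchrony in large networks of interacting excitatory and inhibitory neurons.
Neural Comput. 2003;15:1--56.

\bibitem{CPM22}
Clusella P, Pietras B, Montbri\'o E.
Kuramoto model for populations of quadratic integrate-and-fire neurons with chemical and electrical coupling.
Chaos. 2022;32:013105.

\bibitem{WS94}
Watanabe S, Strogatz SH.
Constants of motion for superconducting Josephson arrays.
Physica D. 1994;74:197--253.

\bibitem{MMS09}
Marvel SA, Mirollo RE, Strogatz SH.
Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action.
Chaos. 2009;19:043104.

\bibitem{PCP23}
Pietras B, Cestnik R, Pikovsky A.
Exact finite-dimensional description for networks of globally coupled spiking neurons.
Phys Rev E. 2023;107:024315.

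\bibitem{EM14}
Engelbrecht JR, Mirollo R.
Classification of attractors for systems of identical coupled Kuramoto oscillators.
Chaos. 2014;24:013114.

\bibitem{MS90}
Mirollo RE, Strogatz SH.
Synchronization of pulse-coupled biological oscillators.
SIAM J Appl Math. 1990;50:1645--1662.

\bibitem{CT17}
Canavier CC, Tikidji-Hamburyan RA.
Globally attracting synchrony in a network of oscillators with all-to-all inhibitory pulse coupling.
Phys Rev E. 2017;95:032215.

\bibitem{PRC14}
Synchronizing pulse-coupled oscillators by constraining the phase response curve.
Preprint, arXiv:1409.3515; 2014.

\bibitem{Erm94}
Ermentrout B.
Reduction of conductance-based models with slow synapses to neural nets.
Neural Comput. 1994;6:679--695.

\bibitem{Hir88}
Hirsch MW.
Systems of differential equations which are competitive or cooperative: III. Competing species.
Nonlinearity. 1988;1:51--71.

\bibitem{CR14}
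Cutler J, Radcliffe AJ.
The maximum number of complete subgraphs in a graph with given maximum degree.
J Combin Theory Ser B. 2014;104:60--71.

\bibitem{DJPR18}
Davies E, Jenssen M, Perkins W, Roberts B.
On the average size of independent sets in triangle-free graphs.
Proc Amer Math Soc. 2018;146:111--124.

\bibitem{PM16}
Paz\'o D, Montbri\'o E.
From quasiperiodic partial synchronization to collective chaos in populations of inhibitory neurons with delay.
Phys Rev Lett. 2016;116:238101.

\bibitem{DR09}
Dontchev AL, Rockafellar RT.
Implicit Functions and Solution Mappings, Chapter 1.
Springer; 2009.

\end{thebibliography}

\end{document}
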